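# Limits of Relative Reward Strength Algorithms for Binary Hierarchical Structure Learning Automata with Finite Reward Windows

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study binary hierarchies of learning automata with $N\ge2$ levels that use the relative reward strength update with decreasing step sizes. The value of an action may be any bounded function of the $k$ most recent rewards of each path through it. For $k=1$, we find the exact margin between the best and the second-best path above which convergence with probability 1 can be guaranteed. It is $1/5$ for $N=2$ and tends to $1/2$ as $N$ grows. Every fixed margin below $1/2$ requires $k=\Theta(N)$. The smallest resolvable gap between two rival branches is $\Theta(\min\{1,N/k\})$ when $N\ge C\ln\ln(16k)$. These lower bounds hold in stationary Bernoulli environments, and the matching algorithms work in nonstationary S-model environments with independent rewards. The depth condition is needed: for fixed $N$ and stationary environments, the gap is $\Theta(1/(k\ln k))$.

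*Index Terms*—Hierarchical structure learning automata (HSLA), lower bound, nonstationary environment, polynomial approximation, relative reward strength algorithm.

## I. INTRODUCTION

Learning automata go back to Tsetlin [1]. Thathachar and Ramakrishnan [2] arranged them in a tree to cope with large action sets. Simha and Kurose [3] proposed the relative reward strength algorithm, which compares only the latest rewards of the actions and is therefore attractive in a changing environment.

Baba and Mogami [4] combined the two ideas. Each path stores its latest reward, and the value of an action is the largest reward stored below it. Their theorem states that the optimal path is learned with probability 1 whenever its mean reward always exceeds the means of the other paths, by however small a margin.

Equations (13) and (14) of [4], however, interchange an expectation and a maximum. The resulting bias is well known in statistics and reinforcement learning [5]–[7], and alternatives to the maximum, such as power means [8], have been proposed for tree search. This suggests repairing the algorithm with a better function of the stored rewards, or with a few more rewards per path.

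In this paper, we determine how far such repairs can go in binary hierarchies. We allow every bounded function of the last $k$ rewards of each path, and we write $n=2^{N-1}$.

1) For $k=1$, the critical margin is exactly $\delta_n/(1+\delta_n)$, where $\delta_n=(1-1/n)\,n^{-1/(n-1)}$. Thus the theorem of [4] fails for every choice of the function.
2) The critical margin tends to $1/2$ as $N\to\infty$ whenever $k=o(N)$.
3) For $N\ge C\ln\ln(16k)$, the smallest resolvable gap between rival branches has order $\min\{1,N/k\}$.
4) For fixed $N$ and stationary environments, the critical margin and the resolvable gap both have order $1/(k\ln k)$.

We know of no earlier lower bound for this class of algorithms. Sample complexity bounds for identifying the largest mean [9] do not apply, because the automata average over infinitely many windows and need only the sign of an expectation. Bounds on the bias of estimators do not suffice either, because the values need only order the branches, on any scale. Indeed, result 4) beats the order $1/k$ at which polynomials of degree $k$ approximate a maximum of two numbers [10].

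Several of our tools are classical. Polynomial approximation was applied to the estimation of nonsmooth functionals in [11]. Lemma 3 is an instance of Hoeffding's decomposition [12], and the last step of Theorem 3 follows Nisan and Szegedy [13]. The logarithm in Theorem 4 has the same origin as the logarithmic approximation rate for the weight $e^{-|x|}$ [14]. A related qualitative result is Varjú's theorem on approximation by homogeneous polynomials on symmetric polytopes [15].

## II. BASIC MODEL OF A RELATIVE REWARD STRENGTH AUTOMATON

Fix $q_{\min}\in(0,1/2)$ and $q_{\max}=1-q_{\min}$. An automaton has two rival actions $a,b$, with probabilities $p_a,p_b$ that start at $1/2$, and with values $v_a,v_b$. When it is actuated at time $t$, it sets

$$p_a(t+1)=p_a(t)+\lambda(t)\,\frac{v_a(t)-v_b(t)}2,\qquad p_b(t+1)=1-p_a(t+1).\tag{1}$$

The step is cancelled if the result would leave $(q_{\min},q_{\max})$. This is the update of [4] for two actions. As in that paper, the step sizes satisfy

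$$\lambda(t)>0,\qquad \sum_t\lambda(t)=\infty,\qquad\sum_t\lambda(t)^2<\infty.\tag{2}$$

## III. HSLA WITH FINITE REWARD WINDOWS

### A. The Hierarchy

The automata form a binary tree with $N\ge2$ levels, so $n=2^{N-1}$ paths pass through each action of the root. At each time a path is drawn from the top down and receives a reward. That reward is stored, and the automata on the path apply (1).

*Definition 1:* The *window* of a path $\phi$ is the list $(u_{\phi,1},\dots,u_{\phi,k})$ of its $k$ latest rewards, newest first. Its initial contents are arbitrary numbers in $[0,1]$. A *backup rule* specifies each value $v_a$ as a bounded measurable function of the windows of the paths through $a$.

The functions may differ from action to action and need not be monotone, symmetric or recursive. The rule of [4] has $k=1$ and $v_a=\max_{\phi\ni a}u_{\phi,1}$.

### B. The S-Model Environment

The rewards $\beta_\phi(t)\in[0,1]$ are independent over time and independent of the random draws of the automata. Let $\underline\mu_\phi$ and $\overline\mu_\phi$ be the infimum and supremum of $E\beta_\phi(t)$ over $t$. Following [4], we assume throughout that there is an optimal path $\phi^*$ with

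$$\underline\mu_{\phi^*}>\overline\mu_\phi\qquad(\phi\ne\phi^*).\tag{3}$$

A path is *$\Delta$-inferior* if $\overline\mu_\phi\le\underline\mu_{\phi^*}-\Delta$. The environment is *stationary* if the reward laws do not depend on $t$.

### C. Performance Measures

*Definition 2:* A rule *succeeds* at an action $a$ of $\phi^*$ if $p_a(t)\to q_{\max}$ with probability 1 for every sequence (2).

- It *handles the margin $\Delta$* if it succeeds at all actions of $\phi^*$ whenever all other paths are $\Delta$-inferior.
- It *resolves the gap $\Delta$* if it succeeds at each action $a$ of $\phi^*$ whenever all paths through the rival of $a$ are $\Delta$-inferior.

Let $M(N,k)$ and $R(N,k)$ be the infima of the margins handled and the gaps resolved by some rule in stationary environments. Let $M^+(N,k)$ and $R^+(N,k)$ be the same infima when all environments of Section III-B are allowed.

Clearly $M\le R$, $M\le M^+$ and $R\le R^+$. The theorem of [4] would give $M^+(N,1)=0$.

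*Remark 1:* The margin tells us when the optimal path is found. The gap tells us how costly a mistake can be. If $\Delta<R$, every rule fails in some environment at an automaton whose wrong action loses at least $\Delta$, whatever is chosen below it.

## IV. TWO NEW LEARNING ALGORITHMS

For $k=1$ and a parameter $\sigma>0$, the *product rule* is

$$v_a=\sigma-\sigma\prod_{\phi\ni a}\left(1-\frac{u_{\phi,1}}{\sigma}\right).\tag{4}$$

For general $k$, the *power rule* is

$$v_a=\sum_{\phi\ni a}\ \prod_{l=1}^k u_{\phi,l}.\tag{5}$$

*Remark 2:* Both can be computed along the chosen path. If $v',v''$ are the two values one level below $a$, then (4) gives $v_a=v'+v''-v'v''/\sigma$ and (5) gives $v_a=v'+v''$. Rule (5) is an unbiased version of the power sums that underlie [8].

## V. CONVERGENCE THEOREMS AND LOWER BOUNDS

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

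### A. Reduction to Polynomials

A *filling* of the windows is a family of independent entries in which each $u_{\phi,l}$ has the law of $\beta_\phi(t)$ for some $t$. The first lemma is proved in the Appendix.

*Lemma 1:* Let $a,b$ be rival actions.

(i) If there is $\gamma>0$ such that $E(v_a-v_b)\ge\gamma$ for every filling, then $p_a(t)\to q_{\max}$ with probability 1 for every sequence (2).

(ii) If $a,b$ belong to the root, the environment is stationary, and $E(v_a-v_b)=0$ for a filling, then this convergence fails for some sequence (2).

*Lemma 2:* If a rule handles the margin $\Delta$ in stationary Bernoulli environments, there is a symmetric polynomial $h$ on $[0,1]^n$, of degree at most $k$ in each variable, with the following property.

**(M)** $h(\mu)>h(\nu)$ whenever one entry of $\mu$ exceeds all other entries of $\mu$ and all entries of $\nu$ by at least $\Delta$.

If the rule resolves the gap $\Delta$ in these environments, then $h$ also has the following property.

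**(R)** $h(\mu)\ge h(\nu)$ whenever $\max\mu\ge\max\nu+\Delta$.

*Proof:* Give the paths through the two root actions Bernoulli rewards with mean vectors $\mu$ and $\nu$. The expected values of these actions are polynomials $f(\mu)$ and $g(\nu)$ of degree at most $k$ in each variable.

Under the hypothesis of (M), Lemma 1 forces $f(\mu)>g(\nu)$. Exchanging the two halves of the environment gives $g(\mu)>f(\nu)$. Let $h$ be the average of $f+g$ over all permutations of the variables. Then (M) holds.

For (R), the same argument applies when $\mu$ has a unique largest entry, and continuity gives the remaining cases. Q.E.D.

### B. The Critical Margin

Elementary calculus gives

$$\delta_n=\max_{0\le z\le1}\{1-(1-z)^n-z\}=(1-1/n)\,n^{-1/(n-1)}<1.$$

*Theorem 1:* For every $N\ge2$,

$$M(N,1)=M^+(N,1)=\frac{\delta_n}{1+\delta_n}.$$

Every larger margin is handled by (4) with a suitable $\sigma$.

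*Proof:* Let $\delta_n/(1+\delta_n)<\Delta\le1$, and choose $\sigma$ with $1-\Delta<\sigma<\Delta/\delta_n$. Put $x=\underline\mu_{\phi^*}$ and $y=x-\Delta<\sigma$. In a filling, the expectation of (4) is obtained by replacing each entry by its mean. All nonoptimal means are at most $y$, so the rival of an optimal action has expected value at most

$$\sigma-\sigma(1-y/\sigma)^n.$$

This number is less than $\sigma$, and it is at most $y+\sigma\delta_n<x$.

The optimal action has expected value $\sigma-(\sigma-x')\Pi$, where $x'\ge x$ and $0<\Pi\le1$. This is at least $\min\{x,\sigma\}$, so Lemma 1(i) applies.

Conversely, let $h$ satisfy (M) with $k=1$ and $\Delta<1$, and put $\sigma=1-\Delta$. After an increasing affine change of $h$, we have $h(x,0,\dots,0)=x$. Let $h_j$ be the value of $h$ when $j$ entries equal $\sigma$ and the rest are zero. Then $h_0=0$ and $h_1=\sigma$.

For $1\le j<n$, replace one of the zeros by 1. By (M), the new value exceeds $h_1=\sigma$. Since $h$ is affine in that entry,

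$$h_{j+1}>\sigma\cdot\sigma+(1-\sigma)h_j.$$

By induction, $h_j\ge\sigma$ for all $j\ge1$. Now $h(\sigma z,\dots,\sigma z)$ is the mean of $h_J$ for a binomial variable $J$ with parameters $n$ and $z$. Using (M) again,

$$\sigma z+\Delta=h(\sigma z+\Delta,0,\dots,0)>h(\sigma z,\dots,\sigma z)\ge\sigma\{1-(1-z)^n\}.$$

Maximizing over $z$ gives $\Delta>(1-\Delta)\delta_n$. Q.E.D.

For longer windows we use two standard facts.

**(F1)** A polynomial of degree at most $k$ that is bounded by 1 on a subinterval of $[0,1]$ of length $\eta$ is bounded by $(4/\eta)^k$ on $[0,1]$. This follows from Chebyshev's inequality for polynomials [16].

**(F2)** Let $m\ge2$ equally spaced nodes span an interval of length $\eta$. At a point within distance $D$ of every node, the moduli of the Lagrange basis polynomials sum to at most

$$\frac{\{2D(m-1)/\eta\}^{m-1}}{(m-1)!}\le(2eD/\eta)^{m-1}.$$

*Lemma 3:* Let $\xi_1,\dots,\xi_{n'}$ be independent and uniform on $m\ge2$ nodes, and let $H$ be a symmetric function with $|H(\xi)|\le A$. For a node $x$, let $H_l(x)$ be the mean of $H$ when $l$ arguments are fixed at $x$. Then, for $1\le j\le n'$,

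$$\left|\sum_{l=0}^j(-1)^{j-l}\binom jlH_l(x)\right|\le A\,(m-1)^{j/2}\binom{n'}j^{-1/2}.$$

*Proof:* Put $\chi_i=m\mathbf 1\{\xi_i=x\}-1$. The products $\prod_{i\in S}\chi_i$ with $|S|=j$ are orthogonal, and each has squared norm $(m-1)^j$. By symmetry, the inner product of $H$ with each of them equals the sum above. Bessel's inequality completes the proof. Q.E.D.

*Theorem 2:* For all $N\ge2$ and $k\ge1$,

$$\tfrac12-6\,n^{-1/(4k)}\le M(N,k)\le M^+(N,k)<\tfrac12.$$

*Proof:* The upper bound follows from Theorem 1, since older rewards can be ignored.

Suppose that $h$ satisfies (M) with $\eta=\frac12-\Delta>0$. Put $I=[0,\eta]$ and $J=[\eta+\Delta,1-\Delta]$. Both intervals have length $\eta$. Let $h_I$ and $h^*$ be the maxima of $h$ on $I^n$ and on $[0,1-\Delta]^n$.

For $\mu'\in I^{n-1}$ and $x\in J$, property (M) gives $h_I<h(x,\mu')\le h^*$. Hence $H=(h^*-h)/(h^*-h_I)$ is well defined, and $0\le H(x,\mu')\le1$ for $x\in J$. By (F1) and (M),

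$$1\le H\le(4/\eta)^k\ \text{ on }I^n,\qquad H(1,\mu')<0\ \text{ for }\mu'\in I^{n-1}.$$

Let the $\xi_i$ be independent and uniform on $k+1$ equally spaced nodes spanning $I$, and put

$$Q(x)=EH(x,\xi_2,\dots,\xi_n)-EH(\xi_1,\dots,\xi_n).$$

Then $\deg Q\le k$ and $Q(1)<-1$. Lemma 3 with $j=1$ gives $|Q|\le(4/\eta)^k\sqrt{k/n}$ at the nodes. By (F2),

$$1<(8e/\eta^2)^k\sqrt{k/n}.$$

Since $k\le2^k$ and $8e\sqrt2<36$, we obtain $n\le(6/\eta)^{4k}$. Q.E.D.

### C. The Resolvable Gap in Deep Hierarchies

The scale of $h$ may vary exponentially across $[0,1]$. We first find a level near which this variation is controlled. From now on,

$$\psi(x)=h(x,0,\dots,0),\qquad\rho=23k,\qquad L=\ln(1/\Delta).$$

*Lemma 4:* Let $h$ be as in Lemma 2, with $\Delta\le1/200$. After an increasing affine change of $h$, there is $y\in[1/4,3/4]$ such that $\psi(y)=0$, $\psi(y+\Delta)=1$, and

$$|h(\mu)|\le(2+D/\Delta)\,e^{\rho(D+2\Delta)}\qquad\text{if } D:=|\max\mu-y|\le1/6.\tag{6}$$

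Under (M), inequality (6) holds when the largest entry of $\mu$ leads the others by at least $\Delta$. If (R) also holds, this restriction is unnecessary.

*Proof:* The polynomial $\psi_\Delta(x)=\psi(x+\Delta)-\psi(x)$ is positive on $[0,1-\Delta]$ by (M). Let $y$ maximize $\psi_\Delta(x)e^{-\rho|x-1/2|}$ on this interval.

By (F1), some $x_1\in[3/8,5/8]$ satisfies $\psi_\Delta(y)\le16^k\psi_\Delta(x_1)$. As $e^{\rho/8}>16^k$, the inequality $|y-1/2|>1/4$ would contradict maximality.

Normalize so that $\psi(y)=0$ and $\psi_\Delta(y)=1$. Maximality gives $\psi_\Delta(x)\le e^{\rho|x-y|}$. Summing increments, we get $|\psi(y+i\Delta)|\le|i|e^{\rho|i|\Delta}$ for integers $i$ with $y+i\Delta\in[0,1]$.

Choose points of this grid in $[\max\mu+\Delta,\max\mu+2\Delta)$ and in $(\max\mu-2\Delta,\max\mu-\Delta]$. Under either hypothesis, $h(\mu)$ lies between the values of $\psi$ at these two points. Both have $|i|\Delta\le D+2\Delta$. Q.E.D.

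*Theorem 3:* For all $N\ge2$ and $k\ge1$, rule (5) resolves every gap larger than $1-n^{-1/k}$, and hence

$$R(N,k)\le R^+(N,k)\le1-n^{-1/k}\le\min\{1,N\ln2/k\}.$$

There are absolute constants $c,C>0$ such that

$$R(N,k)\ge c\min\{1,N/k\}\qquad\text{whenever } N\ge C\ln\ln(16k).$$

*Proof:* Put $x=\underline\mu_{\phi^*}$. Under (5), an optimal action has expected value at least $x^k$ in every filling. If all paths through its rival are $\Delta$-inferior, the rival has expected value at most $n(x-\Delta)^k\le nx^k(1-\Delta)^k$. Lemma 1(i) gives the upper bound.

For the lower bound, we show that $h$ would approximate an OR function by a polynomial of too small a degree.

*Step 1: Parameters.* Put $\tau=10^{-6}\ln n$. Taking $C$ large, we may assume that $\tau\ge1$ and that $n$ exceeds any given constant. Replace $k$ by $\max\{k,\lceil200\tau\rceil\}$, which only enlarges the class of rules, and set $\Delta=\tau/k$. Then $\Delta\le1/200$, and $\Delta\ge c\min\{1,N/k\}$ for the original $k$. It suffices to show that no $h$ satisfies (M) and (R) for this $\Delta$.

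Suppose that $h$ does, and normalize it by Lemma 4. Put

$$j=\lceil L\rceil\ge6,\qquad m=\lceil(j\ln n)/20\rceil,\qquad A=4e^{92\tau}\le4n^{1/200}.$$

Since $j\le7+\ln k$ for the original $k$, the depth condition ensures that $j\le n^{1/200}$ and $2mj\le n^{1/5}$.

Let the $\xi_i$ be independent and uniform on $m$ equally spaced nodes spanning $[y-2\Delta,y-\Delta]$. Let $G(s)$ be the mean of $h$ when $s$ entries equal $y+2\Delta$ and the other entries are the $\xi_i$. By (M) and (6),

$$G(0)\le0,\qquad G(1)\ge1,\qquad|G(s)|\le A.\tag{7}$$

*Step 2: The $j$th differences of $G$ are small.* Fix $s\le n/2$. Let $H_l(w)$ be the mean of $h$ when $s$ entries equal $y+2\Delta$, another $l$ entries equal $y+w$, and the rest are the $\xi_i$. Put

$$Q(w)=\sum_{l=0}^j(-1)^{j-l}\binom jlH_l(w).$$

Then $\deg Q\le jk$, and $Q(2\Delta)$ is the $j$th forward difference $\nabla^jG(s)$.

When $y+w$ is a node, Lemma 3 and the bound $\binom{n-s}{j}\ge(n/2j)^j$ give

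$$|Q(w)|\le A(2mj/n)^{j/2}\le An^{-0.4j}.\tag{8}$$

For real $|w|\le1/8$, all the entries lie within $|w|+2\Delta$ of $y$. Thus (6) gives

$$|Q(w)|\le2^jA(1+|w|/\Delta)e^{\rho|w|}.$$

Apply Lemma A1 of the Appendix on the complex circle $|w|=14\Delta$. Since $L\le j$, it yields

$$|Q(w)|\le42\cdot2^jA\,e^{14\Delta(46kL+11jk)}\le\tfrac67A\,e^{800\tau j}.\tag{9}$$

Now interpolate $Q$ at the $m$ shifted nodes $w_1,\dots,w_m\in[-2\Delta,-\Delta]$. By (8) and (F2), the interpolant has modulus at most $22^mAn^{-0.4j}$ at $2\Delta$. By Hermite's formula, the remainder there is

$$\frac1{2\pi\mathrm i}\oint_{|w|=14\Delta}\ \prod_{l=1}^m\frac{2\Delta-w_l}{w-w_l}\ \frac{Q(w)}{w-2\Delta}\,dw.$$

Each factor of the product has modulus at most $4/12$. By (9), the remainder is at most $3^{-m}Ae^{800\tau j}$. For large $n$ we conclude that

$$|\nabla^jG(s)|\le A\left(22\,n^{-0.24j}+n^{-0.054j}\right)\le An^{-j/20}.\tag{10}$$

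*Step 3: Markov's inequality.* Let $S=\lfloor n^{1/40}\rfloor$, and let $P$ be the polynomial of degree less than $j$ that agrees with $G$ at $0,\dots,j-1$. For integers $j\le s\le S$, Newton's formula gives

$$G(s)-P(s)=\sum_{l=0}^{s-j}\binom{s-1-l}{j-1}\nabla^jG(l).$$

By (10), this is at most $\binom sjAn^{-j/20}\le A$ in modulus. Thus $|P|\le2A$ at the integers of $[0,S]$.

Let $B$ be the maximum of $|P|$ on $[0,S]$. Markov's inequality [16] states that $|P'|\le2j^2B/S$ on this interval. Hence $B\le2A+j^2B/S$, and so $B\le4A$ because $S\ge2j^2$. Finally, by (7),

$$1\le P(1)-P(0)\le8j^2A/S\le32\,n^{3/200}/S.$$

This is false for large $n$. Q.E.D.

*Corollary 1:* For $0<\Delta<1/2$, the shortest window with which some rule handles the margin $\Delta$ lies between

$$\frac{(N-1)\ln2}{4\ln\{12/(1-2\Delta)\}}\qquad\text{and}\qquad\left\lceil\frac{(N-1)\ln2}{\Delta}\right\rceil.$$

For $\Delta\ge1/2$, one reward per path suffices at every depth.

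*Proof:* Combine Theorems 1–3. Q.E.D.

*Remark 3:* In a stationary environment with optimal mean $x$, the errors of rule (5) do not accumulate over the levels. Suppose that every action of a path has an expected value at least that of its rival. The expected value is then at least $x^k$ at the first level and at worst halves at each later level, so the path has mean at least $n^{-1/k}x$. By Lemma 1(i), every path with a smaller mean contains an action whose probability tends to $q_{\min}$.

### D. Shallow Hierarchies

*Theorem 4:* For all $N\ge2$ and $k\ge2$, we have $M(N,k)\ge c/(k\ln k)$. If $n^2\le c\ln k$, then

$$\frac{c}{k\ln k}\le M(N,k)\le R(N,k)\le\frac{Cn^2}{k\ln k}.$$

*Proof:* Suppose that $h$ satisfies (M) with $\Delta=\theta/(k\ln k)$. As $\theta\to0$, the number $\varepsilon=k\Delta L$ tends to zero uniformly in $k\ge2$. We derive a contradiction when $\theta$ is a small absolute constant.

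Normalize $h$ by Lemma 4 and put

$$Q(w)=h(y-\Delta+w,\ y-\Delta-w,\ 0,\dots,0).$$

This polynomial is even and has degree at most $2k$. By (M), $Q(0)<0$ and $Q(3\Delta)>1$. Let $B$ be the maximum on $[-1/8,1/8]$ of

$$|Q(w)|\big/\{(1+|w|/\Delta)e^{\rho|w|}\}.$$

By (6), this ratio is at most $C$ when $|w|\ge\Delta/2$.

Take $r=1/(kL)=\Delta/\varepsilon$, which lies in $[3\Delta,1/8]$. Lemma A1 gives $|Q|\le CB/\varepsilon$ on the circle $|w|=r$. Since $Q-Q(0)$ has a double zero at the origin, Schwarz's lemma gives

$$|Q(w)-Q(0)|\le CB\varepsilon\qquad(|w|\le3\Delta).\tag{11}$$

Comparing with $Q(\Delta/2)$, we find $|Q(w)|\le C+CB\varepsilon$ for $|w|\le\Delta/2$. Hence $B\le C+CB\varepsilon$, and $B$ is bounded by an absolute constant when $\varepsilon$ is small. Now (11) contradicts $Q(3\Delta)-Q(0)>1$.

For the upper bound, take $H$, $\rho'$ and $\epsilon$ from Lemma A2 of the Appendix. Assign the paths through an action to the variables of $H$, and set any unused variables to zero. Replace each power $\mu_\phi^l$ by $u_{\phi,1}\cdots u_{\phi,l}$. This defines a bounded backup rule whose expected value in a stationary environment is $H(\mu)$.

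Since $(1-\epsilon)e^{3\epsilon}>1+\epsilon$ for $0<\epsilon\le1/2$, Lemma 1(i) shows that this rule resolves the gap $3\epsilon/\rho'$. Q.E.D.

*Remark 4:* For $N\le\frac12\ln\ln k$, Theorem 4 gives $R(N,k)=o(1/k)$ as $k\to\infty$. The depth condition in Theorem 3 is therefore necessary for $R$, up to the constant $C$.

## VI. NUMERICAL VALUES

Table I is computed from Theorems 1 and 3.

**TABLE I: CRITICAL MARGINS AND SUFFICIENT WINDOWS**

| Levels $N$ | 2 | 3 | 4 | 6 | 11 |
|---|---|---|---|---|---|
| Critical margin for $k=1$ | 0.200 | 0.321 | 0.394 | 0.464 | 0.498 |
| Window sufficient for (5) at margin 0.05 | 14 | 28 | 41 | 68 | 136 |

The experiment in [4] has $N=11$ and a margin of about $0.05$, far below $0.498$. Its success is consistent with our results because its noise is very small. Every reward of its optimal path is at least $0.815$, and every other reward is at most $0.795$. Once all paths have been tried, the maximum is therefore always attained by the optimal path.

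## VII. CONCLUSIONS

We have found the exact critical margin for binary hierarchies that store one reward per path. We have also shown that any fixed margin below $1/2$ requires a window proportional to the depth, and we have determined the order of the resolvable gap for $N\ge C\ln\ln(16k)$ and, in stationary environments, for fixed $N$.

The lower bounds do not cover values that depend on the action probabilities or on lifetime averages. The upper bounds concern convergence rather than speed, and the drift of (5) can be exponentially small in $k$. Three questions remain open: the exact order of $R$ at intermediate depths, the order of $M$ when both $N$ and $k/N$ grow, and whether the logarithmic gain of Theorem 4 survives in nonstationary environments.

## APPENDIX

*Proof of Lemma 1:* In this proof only, the constants may depend on the rule, $N$, $k$, $q_{\min}$ and $\gamma$, but not on the step sizes. Let $\zeta_t=(v_a(t)-v_b(t))/2$ if the automaton is actuated at time $t$, and let $\zeta_t=0$ otherwise. Let $\mathcal F_t$ be the history through step $t$.

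Fix a lag $T$ and put $\Lambda=\sum_{t-T<s\le t}\lambda(s)$. Compare these $T$ steps with a process in which all action probabilities are frozen at their values after step $t-T$. No true probability moves by more than $C\Lambda$. The two processes can therefore be coupled so that they disagree with probability at most $CT\Lambda$.

In the frozen process, the paths are independent of each other and of the rewards, and each has probability at least $q_{\min}^N$. Except with probability $Ce^{-cT}$, every path is drawn at least $k$ times. Given such a sequence of paths, the windows form a filling. Consequently,

$$E[\zeta_t\mid\mathcal F_{t-T}]\ge\tfrac12q_{\min}^N\gamma-Ce^{-cT}-CT\Lambda\quad\text{in case (i)},\tag{A.1}$$

$$\big|E[\zeta_t\mid\mathcal F_{t-T}]\big|\le Ce^{-cT}+CT\Lambda\quad\text{in case (ii)}.\tag{A.2}$$

In case (i), fix $T$ so large that the right side of (A.1) eventually exceeds some $\gamma'>0$. Split the series $\sum_t\lambda(t)(\zeta_t-E[\zeta_t\mid\mathcal F_{t-T}])$ into residue classes modulo $T$. Each class is an $L^2$-bounded martingale, so the series converges with probability 1. Thus, uniformly in $t>s$ as $s\to\infty$,

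$$\sum_{l=s}^{t-1}\lambda(l)\zeta_l\ge\gamma'\sum_{l=s}^{t-1}\lambda(l)-o(1).\tag{A.3}$$

Fix $\eta>0$. At late times with $p_a\le q_{\max}-\eta$, only downward steps can be cancelled, so $p_a(t+1)-p_a(t)\ge\lambda(t)\zeta_t$. By (A.3), every late excursion below $q_{\max}-\eta$ ends, and its depth is $o(1)$. Hence $p_a\to q_{\max}$.

In case (ii), take $\lambda(t)=\varepsilon/t$ with $\varepsilon\le1$. On the block $2^l\le t<2^{l+1}$, $l\ge1$, use the lag $T=l$. Apply (A.2) to the conditional means and Doob's inequality to the $l$ martingales. The largest partial sum of $\lambda(t)\zeta_t$ within the block then has expected modulus at most

$$C\varepsilon\,(e^{-cl}+l^22^{-l}+l2^{-l/2}).$$

Summing over $l$ gives $E\sup_t|\sum_{s\le t}\lambda(s)\zeta_s|\le C\varepsilon$. For small $\varepsilon$, with probability at least $1/2$, no step of the root is cancelled and $p_a$ stays within $2C\varepsilon$ of $1/2$. Q.E.D.

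*Lemma A1:* Let $0<\Delta\le1/200$, $L=\ln(1/\Delta)$ and $\rho>0$. Suppose that a real polynomial $Q$ of degree at most $d$ satisfies $|Q(x)|\le(1+|x|/\Delta)e^{\rho|x|}$ on $[-1/8,1/8]$. Then, for complex $w$ with $\Delta\le r=|w|\le1/8$,

$$|Q(w)|\le3(r/\Delta)\exp\{r(2\rho L+11d)\}.$$

*Proof:* By conjugation, it suffices to work in the upper half-disc of radius $r_0=1/8$. The function

$$U(w)=\ln\frac{\Delta|Q(w)|}{\sqrt2\,|w+\mathrm i\Delta|}$$

is subharmonic there, and $U(x)\le\rho|x|$ on the diameter. On the arc, Bernstein's growth inequality [16] gives $|Q|\le(1+\sqrt2)^d\max_{[-r_0,r_0]}|Q|$, so that $U\le\rho r_0+d$.

For $w=re^{\mathrm i\vartheta}$, define the harmonic functions

$$U_1=-\frac2\pi\operatorname{Im}\left(w\log\frac{-\mathrm iw}{r_0}\right)=\frac{2r}\pi\left\{\sin\vartheta\,\ln\frac{r_0}r+\left(\frac\pi2-\vartheta\right)\cos\vartheta\right\},\qquad U_2=\frac2\pi\arg\frac{r_0+w}{r_0-w}.$$

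Both are bounded and nonnegative. On the diameter $U_1=|x|$, and on the arc $U_2=1$. The maximum principle gives $U\le\rho U_1+(\rho r_0+d)U_2$.

For $r\ge\Delta$, we have $U_1\le r(L+1)$ and $U_2\le(4/\pi)\arctan(r/r_0)\le4r/(\pi r_0)$. The claim follows because $L>5$. Q.E.D.

*Lemma A2:* If $n^2\le c\ln k$, there are a polynomial $H$ of total degree at most $k$, a number $\rho'\ge k/24$, and a positive $\epsilon\le\min\{1/2,\,Cn^2/\ln k\}$ such that

$$|H(\mu)e^{-\rho'\max\mu}-1|\le\epsilon\qquad\text{on }[0,1]^n.$$

*Proof:* Put

$$K=\lfloor k/2\rfloor,\qquad\rho'=K/8,\qquad t=\tfrac12\ln K,\qquad W=t/(18n),\qquad x=\rho'\mu.$$

By choosing $c$ small, we make $W/n$ as large as we wish.

*Smoothing.* Let $\xi_1,\dots,\xi_n$ be independent, with density

$$\kappa(z)=Z^{-1}\left(\frac{\sin Wz}{z}\right)^4e^{-z^2}$$

and distribution function $\Phi$. The normalizing constant satisfies $Z\ge cW^3$. Since $(\sin Wz/z)^4\le\min\{W^4,z^{-4}\}$, we have $Ee^{|\xi_i|}\le1+C/W$. Hence $F(x)=Ee^{\max_i(x_i+\xi_i)}$ satisfies

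$$|F(x)e^{-\max x}-1|\le(1+C/W)^n-1\le Cn/W.\tag{A.4}$$

By inclusion–exclusion, $F$ is a signed sum of the terms $F_S=Ee^{\min_{i\in S}(x_i+\xi_i)}$ over nonempty sets $S$. Fix $S$. Let $\bar x$ be the mean of the $x_i$ over $S$, and put $\alpha=1/|S|$ and $\varphi(z)=e^{-\alpha z}\Phi(z)$. As $\kappa$ is even, Fourier inversion gives

$$F_S=\int e^z\prod_{i\in S}\Phi(x_i-z)\,dz=e^{\bar x}\int\prod_{i\in S}\varphi(x_i-z)\,dz=e^{\bar x}\int e^{\mathrm i\langle\omega,x\rangle}\,dm_S(\omega).\tag{A.5}$$

Here $m_S$ lives on the hyperplane $\sum_{i\in S}\omega_i=0$ of $\mathbb R^S$. In any $|S|-1$ of the coordinates, it has density $(2\pi)^{1-|S|}\prod_{i\in S}\hat\varphi(\omega_i)$. For $|S|=1$ it is a point mass.

The function $(\sin Wz/z)^4$ is the Fourier transform of a positive measure of mass $W^4$ on $[-4W,4W]$. Integrating by parts and evaluating a Gaussian integral, we get

$$|\hat\varphi(\omega)|=\frac{\left|\int\kappa(z)e^{-(\alpha+\mathrm i\omega)z}dz\right|}{|\alpha+\mathrm i\omega|}\le CnW\exp\{-(|\omega|-4W)_+^2/4\}.$$

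Thus $m_S$ has total variation at most $V=(CW^3)^n$, and its variation outside $[-6W,6W]^S$ is at most $Ve^{-W^2}$. We discard that outer part.

*Polynomial approximation.* For real $s$ and $z=1-K^{-1/2}$, the binomial series gives

$$e^{-\mathrm ist}=\sum_{l\ge0}\binom{\mathrm is}{l}(-z)^l.$$

For $l\ge1$,

$$\left|\binom{\mathrm is}l\right|\le|s|\prod_{i\ge1}(1+s^2/i^2)^{1/2}\le|s|e^{\pi|s|/2}\le e^{3|s|}.$$

Truncation after $l=K$ therefore gives a polynomial in $s$ of degree at most $K$, with error at most $e^{3|s|}\sqrt Ke^{-\sqrt K}$.

Use this polynomial in (A.5) with $s=-\langle\omega,x\rangle/t$. Since $\sum_{i\in S}\omega_i=0$ and $|\omega_i|\le6W$,

$$3|s|\le\frac{18W}{t}\sum_{i\in S}(\max x-x_i)\le\max x-\bar x.$$

The factor $e^{\bar x}$ in (A.5) thus absorbs the growth of the error.

Finally, replace $e^{\bar x}$ by its Taylor polynomial of degree $K$. Since $0\le\bar x\le K/8$, this polynomial lies between $(1-e^{-K})e^{\bar x}$ and $e^{\bar x}$. Summing over $S$ with the appropriate signs and taking real parts gives a polynomial $H$ of degree at most $2K\le k$ with

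$$|H-F|\le2^nV\left(e^{-W^2}+\sqrt Ke^{-\sqrt K}+e^{-K}\right)e^{\max x}\le e^{\max x}/W.$$

The last inequality holds because $n\le W\le\ln K$ and $W$ is large. Together with (A.4), this gives a relative error of at most $Cn/W\le Cn^2/\ln k$. Q.E.D.
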